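\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Pair correlations and the inverse Ising model:\\ a finite overlap is NP-hard beyond width one}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bethe reconstruction estimates the couplings of an Ising model from pair correlations, and in benchmarks it keeps a finite overlap with the true couplings even at low temperature. We ask whether any efficient method can guarantee this. For zero-field models of $N$ spins, the worst-case answer changes abruptly when the width $\gamma=\max_i\sum_j|J_{ij}|$ crosses one. For fixed $\gamma<1$, the relative Euclidean error of Bethe reconstruction is at most a constant times the relative distance of the couplings from a forest. For every $\gamma>1$, it is NP-hard to obtain an overlap above $N^{-c}$ from the exact correlation matrix, where $c>0$ is a constant. This holds even for models within relative distance $N^{-c}$ of a set of isolated bonds: it is NP-hard to tell whether these bonds are all ferromagnetic or all antiferromagnetic. The hard models have unbounded degree. On any graph of bounded degree with independent couplings of bounded size and bounded density, a thresholded variant of Bethe reconstruction does keep a finite overlap at every fixed temperature, with probability close to one.
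\end{abstract}

Inferring a network of interactions from data, whether between neurons, genes or the residues of a protein, often starts by reducing the data to a matrix of pair correlations \cite{Review}. For an Ising model this reduction loses no information, and a family of fast methods turns the matrix into an estimate of the couplings. These methods are approximate on graphs with loops. They are used in the expectation that the estimate, even when inaccurate, points in the right direction. Nguyen and Berg \cite{NB} found such behaviour for Bethe reconstruction, which is exact on trees and in their benchmarks retained a finite overlap with the true couplings inside a spin-glass regime.

In this note we determine the coupling strength up to which a finite overlap can be guaranteed for all zero-field models. If the absolute couplings at each spin sum to less than one, Bethe reconstruction is stable around trees. If they may sum to any constant larger than one, then, unless $\mathrm P=\mathrm{NP}$, no polynomial-time method based on pair correlations improves appreciably in the worst case on the estimate that all couplings vanish. This remains so for models arbitrarily close to a forest in relative Euclidean distance. We also show that a finite overlap does survive at all temperatures for continuous random couplings on graphs of bounded degree.

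We work with the measure
\[
p_J(s)=\frac1{Z(J)}\exp\Big(\sum_{i<j}J_{ij}s_is_j\Big),\qquad s\in\{\pm1\}^N,
\]
where $J$ is symmetric with zero diagonal. Its \emph{width} is $\max_i\sum_j|J_{ij}|$; width one is the critical point of the Curie--Weiss model. The correlation matrix $C(J)$ has entries $\langle s_is_j\rangle$, and it determines $J$ because $\ln Z$ is strictly convex. We write $A\cdot B=\sum_{i<j}A_{ij}B_{ij}$ and $\|A\|^2=A\cdot A$. An estimate $\hat J$ is judged by the relative deviation used in \cite{NB} and by its overlap,
\[
d=\frac{\|\hat J-J\|}{\|J\|},\qquad Q=\frac{\hat J\cdot J}{\|\hat J\|\,\|J\|}.
\]
The trivial estimate $\hat J=0$ has $d=1$, and we assign it $Q=0$. If $d<1$, then $Q\ge\sqrt{1-d^2}$. Bethe reconstruction \cite{NB,Ricci,Welling} is the estimate
\begin{equation}
J^{B}_{ij}=-\tfrac12\operatorname{arsinh}\big[2(C^{-1})_{ij}\big],\qquad i\ne j .
\label{bethe}
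\end{equation}
It equals $J$ when $J$ is supported on a forest \cite{NB}. We measure the distance from this case by $\ell(J)=\min_T\|J-T\|/\|J\|$, where $T$ runs over the restrictions of $J$ to forests.

Besides (\ref{bethe}), the methods that read only pair correlations include naive mean-field and TAP inversion \cite{Kappen}, the Sessak--Monasson expansion \cite{Sessak}, the adaptive cluster expansion \cite{Cocco} and maximum likelihood. With access to the samples themselves, models of any fixed width can be learnt in polynomial time \cite{Klivans}, and correlations of order $O(\gamma+\ln(1/\eta))$ suffice for accuracy $\eta$ at width $\gamma$ \cite{Jayakumar}. Bento and Montanari \cite{Bento} showed that several simple algorithms fail when long-range correlations appear. Montanari \cite{Montanari} and Bresler, Gamarnik and Shah \cite{BGS} proved that estimation from sufficient statistics is intractable in general. Their reductions use the estimator at inverse-polynomial accuracy, and so leave open whether a rough estimate can always be found.

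We begin with three elementary bounds. The first is that a model of width at most $\gamma$ satisfies
\begin{equation}
\|C^{-1}\|_{\rm op}\le(1+\gamma)\cosh^4\gamma .
\label{inv}
\end{equation}
To see this, put $h_i=\sum_jJ_{ij}s_j$ and $\xi_i=s_i-\tanh h_i$, which has mean zero given the other spins. Then $\langle\xi_is_j\rangle=\delta_{ij}\langle\cosh^{-2}h_i\rangle$ and $\langle\xi_i^2\rangle\le1$. For $j\ne i$, $\xi_j$ is an affine function of $s_i$ with slope at most $|J_{ij}|$ in modulus, so $|\langle\xi_i\xi_j\rangle|\le|J_{ij}|$. The Cauchy--Schwarz inequality for $\langle(v^T\xi)(v^Ts)\rangle$ gives $|v|^4\cosh^{-4}\gamma\le(1+\gamma)|v|^2\,v^TCv$, which is (\ref{inv}).

Second, let $F(J)=\ln(2^{-N}Z(J))$. For any matching $\mathcal M$, that is, any set of disjoint pairs,
\begin{equation}
F(J)\ge\sum_{(ij)\in\mathcal M}\ln\cosh J_{ij}\ge0 .
\label{free}
\end{equation}
This is Jensen's inequality under the uniform measure conditioned on the products $s_is_j$, $(ij)\in\mathcal M$, since all other pair products have conditional mean zero.

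Third, let $\pi$ be any distribution under which $s_i$ has conditional mean $\tanh h_i$ given the other spins, with $\sum_j|J_{ij}|\le1$. Let $J'$ be arbitrary and let $\Delta$ be row $i$ of $J'-J$. Then the Kullback--Leibler divergence obeys
\begin{equation}
\D(\pi,p_{J'})\ge c_0\big\langle\min\{1,(\Delta^Ts)^2\}\big\rangle_\pi
\label{kl}
\end{equation}
with an absolute constant $c_0>0$. Indeed, by the chain rule the divergence is at least the mean of $\ln\cosh h'-\ln\cosh h_i-(h'-h_i)\tanh h_i$, where $h'=h_i+\Delta^Ts$. This function of $h'$ is convex and has its minimum $0$ at $h_i$. Its second derivative is at least $\cosh^{-2}2$ when $|h'-h_i|\le1$.

These bounds settle the weakly coupled side. Part (b) of the following theorem is the standard analysis of likelihood maximization for rapidly mixing models \cite{Domke}; we include it to show that our threshold is sharp.

\begin{theorem}\label{easy}
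Let $J\neq0$ be a zero-field model.
\begin{itemize}
\item[(a)] If its width is at most $\gamma<1$, Bethe reconstruction from $C(J)$ has $d\le300\,\ell(J)/(1-\gamma)^2$.
\item[(b)] If its width is at most $1$ and $\|J\|\ge1$, a randomized algorithm reading $C(J)$ achieves $d\le\eta$ with probability $0.99$, in time polynomial in $N$ and $1/\eta$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha=\max_i\sum_j\tanh|J_{ij}|$. If $\alpha<1$, one step of Glauber dynamics contracts the Hamming distance on average by the factor $1-(1-\alpha)/N$. Hence the dynamics mixes in time $O(N\ln N/(1-\alpha))$ and has spectral gap at least $(1-\alpha)/N$ \cite[Chapters 13--15]{LP}.

(a) With $\kappa=1/(1-\gamma)$, the gap gives $\operatorname{Var}f\le\kappa\sum_i\langle(\partial_if)^2\rangle$, where $\partial_if$ is the coefficient of $s_i$ in $f$. Linear functions $f$ give $\|C\|_{\rm op}\le\kappa$. For symmetric $A$ with zero diagonal we then get
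\[
\operatorname{Var}\sum_{i<j}A_{ij}s_is_j\le\kappa\operatorname{tr}(ACA)\le2\kappa^2\|A\|^2 .
\]
This bounds the Hessian of $\ln Z$ on the convex set of models of width at most $\gamma$. For the optimal forest $T$ it follows that $\|C(J)-C(T)\|\le2\kappa^2\|J-T\|$. Both inverse matrices have operator norm at most $12$ by (\ref{inv}), so $\|C(J)^{-1}-C(T)^{-1}\|\le288\kappa^2\|J-T\|$. The function in (\ref{bethe}) is $1$-Lipschitz and returns $T$ on input $C(T)$. Thus $\|J^B-J\|\le(1+288\kappa^2)\|J-T\|$.

(b) On the polytope of models of width at most $1$ we have $\alpha\le N\tanh(1/N)\le1-1/(5N^2)$, so all these models can be sampled in polynomial time. The function $J'\mapsto\D(p_J,p_{J'})$ is convex, with gradient $C(J')-C(J)$. Projected stochastic gradient descent \cite[Section 6.1]{Bubeck} therefore brings it below any prescribed inverse polynomial in polynomial time. By (\ref{kl}) and (\ref{inv}), $\D(p_J,p_{J'})\ge c_0|\Delta|^2/48$ for every row $\Delta$ of $J'-J$.
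\end{proof}

Our main result is that nothing of this remains above width one.

\begin{theorem}\label{hard}
Fix $\gamma>1$. There are constants $\delta,c>0$ and a deterministic polynomial-time algorithm that turns a Boolean formula $\varphi$ into a rational $N\times N$ matrix $C$ and the adjacency matrix $M$ of a matching, with the following properties. The matrix $C$ is exactly the correlation matrix of a zero-field model $J$ with width at most $\gamma$ and $\|J\|\ge1$, and
\begin{equation}
\begin{aligned}
\|J-\delta M\|&\le N^{-c}\|J\|&&\text{if $\varphi$ is satisfiable},\\
\|J+\delta M\|&\le N^{-c}\|J\|&&\text{if it is not}.
\end{aligned}
\label{main}
\end{equation}
Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm reading the exact correlation matrix achieves $Q>N^{-c}$, or $d\le1-N^{-2c}$, on all zero-field models with width at most $\gamma$, $\|J\|\ge1$ and $\ell(J)\le N^{-c}$. For randomized algorithms the same holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
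\end{theorem}

The consequence follows at once from (\ref{main}): if $Q>N^{-c}$, the sign of $\hat J\cdot M$ decides satisfiability, and $d\le1-N^{-2c}$ implies $Q>N^{-c}$.

The construction rests on a cancellation. A direct coupling between two spins can be offset exactly by a six-spin correlation among their neighbours, which pair correlations do not reveal. We let the sign of this six-spin correlation depend on whether $\varphi$ is satisfiable. The neighbours must be coupled strongly, and we will realize each of them as an ordered Curie--Weiss block. Every block adds a term of order one to $\|J\|^2$, so the bonds of $M$ have to outnumber the blocks by far. This is why one cannot simply repeat a construction that hides a single bond.

We first build an auxiliary model with two kinds of spins. The \emph{heavy} spins have no restriction on their couplings and will later become blocks. The \emph{light} spins will stay as they are.

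\begin{lemma}\label{aux}
Fix $m\in(0,1)$. There are $\delta,c_1>0$ such that the following holds for all large $q$, with $n=q^{14}$. For every formula $\varphi$ of length at most $q$ there are a zero-field model $\theta^0$ on at most $n$ spins, of which $O(q^5)$ are heavy, and a distribution $\pi$ such that:
\begin{itemize}
\item[(i)] $\sum_{i<j}|\theta^0_{ij}|\le n$, and $\sum_j|\theta^0_{ij}|\le m/2$ for every light spin $i$. The couplings among light spins are $\delta M$ if $\varphi$ is satisfiable and $-\delta M$ otherwise, where $M$ is a matching with $q^6$ bonds.
\item[(ii)] $\pi$ is $p_{\theta^0}$ conditioned on an event involving only heavy spins, and $\D(\pi,p_{\theta^0})\le n^{-8}$.
\item[(iii)] The correlation matrix $G$ of $\pi$ has smallest eigenvalue at least $c_1/n$.
\item[(iv)] The two sets of spins, the matching $M$, and the entries of $G$ to accuracy $n^{-12}$ can be computed from $\varphi$ in time polynomial in $q$.
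\end{itemize}
\end{lemma}

\begin{proof}
The construction uses a bit $b$, which in the end will be $1$ exactly when $\varphi$ is satisfiable. Put $\varepsilon=1-2b$.

\emph{One invisible bond.} Let $\sigma_1,\dots,\sigma_6$ be uniform subject to $\sigma_1\cdots\sigma_6=\varepsilon$, and put $S=\sigma_1+\sigma_2+\sigma_3$ and $S'=\sigma_4+\sigma_5+\sigma_6$. Given these spins, let two light spins $u,u'$ have weight
\begin{equation}
\exp\big[w(uS+u'S')+\varepsilon a(uS'+u'S)-\varepsilon\delta\,uu'\big].
\label{pair}
\end{equation}
We claim that for small $w>0$ there are $a=O(w^7)$ and $\delta=4w^6+O(w^7)$ such that
\begin{equation}
\langle uS'\rangle=\langle u'S\rangle=\langle uu'\rangle=0 .
\label{zero}
\end{equation}
Flipping $u',\sigma_4,\sigma_5,\sigma_6$ exchanges the two values of $\varepsilon$, so take $\varepsilon=1$. The first two averages in (\ref{zero}) are equal by symmetry. The map $(a,\delta)\mapsto(\langle uS'\rangle,\langle uu'\rangle)$ is analytic in all three parameters and has Jacobian $\operatorname{diag}(3,-1)$ at $w=a=\delta=0$. Moreover, $\tanh(wS)$ is a multiple of $S$ minus $\lambda\sigma_1\sigma_2\sigma_3$, where
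\[
\lambda=\tfrac14(3\tanh w-\tanh3w)=2w^3+O(w^5).
\]
At $a=\delta=0$ the map therefore takes the value $(0,\lambda^2)$, and the implicit function theorem proves the claim. We fix a rational $w$ so small that $\delta>0$ and $3w+3|a|+\delta\le m/2$.

On the set $\sigma_1\cdots\sigma_6=\varepsilon$, a monomial $\sigma_A=\prod_{k\in A}\sigma_k$ equals $\varepsilon\sigma_{A^c}$. Odd functions on this set are thus combinations of monomials of degree one and three, and even functions are quadratic polynomials. By (\ref{zero}) and permutation symmetry, the conditional means are
\begin{equation}
\mathbb E[u\,|\,\sigma]=\rho S+\text{cubic terms},\qquad \mathbb E[u'\,|\,\sigma]=\rho S'+\text{cubic terms},
\label{mean}
\end{equation}
where $\rho$ does not depend on $\varepsilon$.

\emph{Many bonds from few spins.} Let $\mathbf i=(i_1,\dots,i_6)$ range over $\mathbb Z_q^6$, and read the index $k\in\{1,\dots,6\}$ cyclically. Introduce independent uniform signs $x_k(\mathbf i)$, where $x_k$ is indexed by the four coordinates of $\mathbf i$ other than $i_k$ and $i_{k+1}$. Define
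\begin{equation}
\sigma_k(\mathbf i)=x_{k-1}(\mathbf i)\,x_k(\mathbf i)\quad(k\le3),\qquad
\sigma_k(\mathbf i)=\varepsilon\,x_{k-1}(\mathbf i)\,x_k(\mathbf i)\quad(k\ge4).
\label{code}
\end{equation}
As $\sigma_k$ does not depend on $i_k$, these are only $6q^5$ spins. They are distinct monomials in the $x$, hence unbiased and pairwise independent. For each $\mathbf i$, the six spins $\sigma_k(\mathbf i)$ are uniform subject to having product $\varepsilon$. We attach to them a pair $u(\mathbf i),u'(\mathbf i)$ with weight (\ref{pair}). These $q^6$ pairs form the matching $M$.

Up to sign, $\sigma_A(\mathbf i)$ is the product of the $x_k(\mathbf i)$ over the set $\partial A$ of those $k$ for which exactly one of $k,k+1$ lies in $A$. If $|A|=3$, then $\partial A$ is contained in no set $\{l-1,l\}$. Every coordinate $i_l$ then occurs in the index of some factor, so the monomial determines $\mathbf i$. It follows that the cubic terms in (\ref{mean}) are orthogonal to the constants, to every spin (\ref{code}), and to the cubic terms belonging to any other $\mathbf i$.

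\emph{An invisible field on $b$.} Let $\tau_1,\dots,\tau_4$ be independent of the $x$ and uniform subject to having product $\varepsilon$, and let $R$ be their sum. Then $R=\pm2$ if $b=1$, and $R\in\{0,\pm4\}$ if $b=0$. Fix a small rational $r>0$ and define $w_0,w_1$ by $\tanh4w_0=4r$ and $\tanh2w_1=2r$, with $4w_0,4w_1\le m/2$. Add $q^7$ light spins $v$, each with weight $e^{w_bvR}$. For both values of $b$, the conditional mean of $v$ is exactly $rR$. For arbitrary values of the $\tau$,
\begin{equation}
\ln\cosh(w_bR)=\frac{R^2}{16}\ln\cosh4w_b+\chi_b\,\one[R=\pm2],
\label{bias}
\end{equation}
where $\chi_b>0$ by the strict concavity of $t\mapsto\ln\cosh\sqrt t$.

Call the $\sigma_k(\mathbf i)$ and $\tau_k$ the \emph{outputs}. So far we have shown the following. The mean of any light spin, and its correlation with an output or with another light spin, is obtained by replacing $u,u',v$ by $\rho S,\rho S',rR$ and treating the outputs as orthonormal with mean zero. For the two spins of one bond this is (\ref{zero}). None of these numbers depends on $b$.

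\emph{Computing $b$ without revealing it.} Take a circuit of $O(q^5)$ NAND gates whose inputs are an assignment $y$, the signs $x$ and $\tau_1,\tau_2,\tau_3$, all encoded as bits. The circuit evaluates $\varphi(y)$ and produces the outputs as above, with $\varphi(y)$ in the role of $b$. We may assume that every wire meets a gate. Over $\mathbb F_2$, each gate is an equation $z+z'z''+1=0$ between wires. Each output is a separate bit $o$, tied to its wire by $o+z=0$.

Write every wire as the sum of five bits, its \emph{shares}. Each equation becomes $\sum_{\mu=1}^{31}t_\mu=0$, where $t_\mu$ is $0$, $1$, an output bit, a share or a product of two shares. For each equation introduce new \emph{mask} bits $e_{\mu\nu}=e_{\nu\mu}$, $\mu\ne\nu$, and replace the equation by the $31$ \emph{checks}
\begin{equation}
t_\mu+\sum_{\nu\ne\mu}e_{\mu\nu}=0 .
\label{check}
\end{equation}
On a connected graph, prescribed degree parities can be realized exactly when their sum is even, and then always in the same number of ways. Hence every input of the circuit extends to the same number of solutions of all the checks.

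Consider a uniform such extension of a fixed input, and any two checks. They involve at most four shares, which are independent and uniform. Given all shares, the masks in the two checks are uniform subject to these two checks alone, because the remaining nodes of each complete graph are still connected. Therefore:
\begin{quote}
$(*)$ Given the input, the joint law of the bits in one or two checks depends only on the output bits that occur in them, at most one per check. It can be computed in constant time.
\end{quote}

The heavy spins are a reference spin $s_0$ and one spin $s_0(-1)^z$ for each share, mask and output bit $z$. There are $O(q^5)$ of them.

\emph{Checks as pair interactions.} Every even function $g$ of a bounded number of spins can be written as a quadratic polynomial plus a finite sum of terms $\ln\cosh(\omega^Ts)$ with $|\omega|_1\le m/2$. To prove this, take a set $A$ of even size $k\ge4$. The coefficient of $s_A$ in $\ln\cosh(t\sum_{j\in A}s_j)$ is $\tanh^{(k-1)}(0)\,t^k+O(t^{k+2})$. Its leading term is nonzero, and its sign is reversed by reversing one weight. Sufficiently many copies with a suitable small $t$ therefore produce any desired coefficient. Remove the monomials of $g$ in this way, in order of decreasing degree.

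Each term $\ln\cosh(\omega^Ts)$ results from summing out one light \emph{helper} spin with couplings $\omega$. We apply this to $g=-\one[\text{the check is violated}]$, which is an even function of $s_0$ and at most $32$ other heavy spins. Only finitely many such functions occur.

\emph{The model.} From now on, $b=1$ if $\varphi$ is satisfiable and $b=0$ otherwise. The model $\theta^0$ consists of:
\begin{itemize}
\item $q^8$ copies of the helpers and quadratic polynomial of every check;
\item the spins $v$, with couplings among the $\tau_k$ that cancel the first term of (\ref{bias}) for each $v$;
\item the pairs (\ref{pair}), with couplings among the six neighbours that cancel the logarithm of the pair's partition function on the set $\sigma_1\cdots\sigma_6=\varepsilon$.
\end{itemize}
The last cancellation is possible because this logarithm is even, hence quadratic on that set. There are $O(q^{13})$ spins and the total absolute coupling is $O(q^{13})$, which gives (i).

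Summing out the light spins leaves a weight proportional to
\[
\exp\Big(-q^8V+q^7\chi_b\one[R=\pm2]+\sum_{\mathbf i}g_{\mathbf i}\Big).
\]
Here $V$ is the number of violated checks, and the $g_{\mathbf i}$ are uniformly bounded and vanish when $\prod_k\sigma_k(\mathbf i)=\varepsilon$. Let $\mathcal E$ be the event that $V=0$ and $\varphi(y)=b$. It is nonempty, and on it the exponent equals $q^7\chi_bb$. If $V\ge1$, the exponent is at most $-q^8+O(q^7)$. The remaining case, $V=0$ and $\varphi(y)\ne b$, occurs only for $b=1$ and has exponent $O(q^6)$. As there are $2^{O(q^5)}$ heavy configurations, $p_{\theta^0}(\mathcal E)\ge1-e^{-q^6}$ for large $q$. Let $\pi$ be $p_{\theta^0}$ conditioned on $\mathcal E$. Then $\D(\pi,p_{\theta^0})=-\ln p_{\theta^0}(\mathcal E)$, and (ii) follows.

\emph{The correlations.} By spin-flip symmetry we may compute $G$ with $s_0=1$. Under $\pi$ the heavy spins are uniform on $\mathcal E$, so the outputs have the law described above. Given the heavy spins, the helpers, the spins $v$ and the pairs are all independent.

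By $(*)$, the product of two spins that are heavy or helpers has, given the input, a known mean depending on at most two outputs. Its average is known because the outputs are unbiased and pairwise independent. Likewise, a single such spin has a conditional mean that is a known affine function of one output. Its correlation with $u$, $u'$ or $v$ is then given by the replacement rule above, as are the correlations among $u$, $u'$ and $v$. Thus $G$ is computed without knowing $b$. The finitely many real constants involved do not depend on $\varphi$. They come from nondegenerate roots of explicit analytic equations and can be approximated in polynomial time. This proves (iv).

For (iii), note that the heavy spins are orthonormal under $\pi$. For shares and outputs this has been shown. For a mask, flipping three masks around a triangle preserves $\mathcal E$, and the triangle can be chosen to contain that mask and avoid any other given bit. Now let $f=\Delta_H^Ts_H+\Delta_L^Ts_L$ be a linear function, split into heavy and light parts. Given the heavy spins, the light ones form independent groups of size at most two with bounded fields and couplings. Hence $\langle f^2\rangle$ is at least a constant times $|\Delta_L|^2$. Also $|\Delta_H|\le\langle f^2\rangle^{1/2}+\sqrt n\,|\Delta_L|$. Together these give (iii).
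\end{proof}

It remains to bring the width down to $\gamma$ and to match the correlations exactly. We write down the correlation matrix first and obtain the couplings by convexity; the reduction never has to compute them.

\begin{proof}[Proof of Theorem \ref{hard}]
Choose a rational $m\in(0,1)$ with $\gamma_0=m^{-1}\operatorname{artanh}m<\gamma$. Then $\gamma_0>1$, and $m$ is the spontaneous magnetization of the Curie--Weiss model at strength $\gamma_0$. Apply Lemma \ref{aux}, with $q$ the larger of the length of $\varphi$ and a large constant. Put $\eta=n^{-8}$ and $L=2n^{48}+1$, and compute rationals $G^*_{ij}$, $i<j$, within $n^{-11}$ of $(1-\eta)G_{ij}$.

Replace each heavy spin $k$ by a block of $L$ spins, and let $X_k$ be the sum of these spins divided by $mL$. For a light spin put $X_j=s_j$. The total number $N$ of spins is at most $3n^{49}$. The matrix $C$ has unit diagonal and the following other entries:
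\[
\begin{array}{ll}
G^*_{ij}&\text{between light spins $i$ and $j$},\\
mG^*_{jk}&\text{between a light spin $j$ and a spin of block $k$},\\
m^2G^*_{kl}&\text{between spins of different blocks $k$ and $l$},\\
(m^2L-1)/(L-1)&\text{within a block}.
\end{array}
\]
A model that is invariant under permutations within blocks has this correlation matrix exactly when
\begin{equation}
\langle X_k^2\rangle=1\ \text{ for all blocks},\qquad\langle X_iX_j\rangle=G^*_{ij}\ \text{ for all }i<j .
\label{match}
\end{equation}

Let $\mathbb E_0$ denote the average over uniform light spins and independent blocks with weights $\exp(\gamma_0m^2LX_k^2/2)$. Put $Y_k=\sqrt L\,(X_k^2-1)$ and
\[
\Phi(\kappa,\theta)=\ln\mathbb E_0\exp\Big(\sum_k\kappa_kY_k+\sum_{i<j}\theta_{ij}X_iX_j\Big)-\theta\cdot G^* .
\]
The tilted measure is a zero-field Ising model, and it satisfies (\ref{match}) at any critical point of $\Phi$. We show that the minimizer of $\Phi$ on the box $|\kappa_k|\le1$, $|\theta_{ij}|\le2n$ is interior. On this box $\sum_{i<j}|\theta_{ij}|\le n^3$.

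\emph{Separating the blocks from the auxiliary model.} By Stirling's formula, a block has magnetization $t$ with probability $L^{O(1)}e^{-LI(t)}$ under $\mathbb E_0$, where $I(t)$ lies between two positive multiples of $(|t|-m)^2$. The tilt $\kappa_kY_k$ is $O(\sqrt L\,\big||t|-m\big|)$. Under the measure tilted by $\kappa$ alone, all $|X_k|$ are therefore within $L^{-1/4}$ of $1$, except with probability $e^{-\Omega(\sqrt L)}$. Under the same measure, the signs of all the $X_i$ are independent, uniform and independent of the moduli.

Outside the exceptional event, replacing the $X_i$ by their signs changes $\sum\theta_{ij}X_iX_j$ by at most $3n^3L^{-1/4}\le3n^{-9}$. On that event the sum is at most $n^3/m^2$, so its contribution is negligible. With $\psi(\kappa_k)=\ln\mathbb E_0e^{\kappa_kY_k}$, and $F$ referring to the auxiliary spins, we obtain throughout the box
\begin{equation}
\Big|\Phi(\kappa,\theta)-\sum_k\psi(\kappa_k)-F(\theta)+(1-\eta)\,\theta\cdot G\Big|\le2\eta .
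\label{split}
\end{equation}
One $\eta$ accounts for the blocks and the other for the rounding of $G^*$.

\emph{The minimizer is interior.} Let $(\kappa,\theta)$ be the minimizer. The central limit theorem for the ordered Curie--Weiss model \cite{ENR} states that $\sqrt L(|t|-m)$ converges in law to a centred Gaussian of positive variance. The same then holds for $Y_k$. By Fatou's lemma, $\psi(\pm1)$ exceeds a positive constant for large $L$, whereas $\psi(0)=0$. If some $|\kappa_k|$ were $1$, setting it to zero would lower $\Phi$, by (\ref{split}). So all $|\kappa_k|<1$.

Next, $F(\theta)-\theta\cdot G$ equals $\D(\pi,p_\theta)$ plus a constant independent of $\theta$. Comparing $(\kappa,\theta)$ with $(\kappa,\theta^0)$ in (\ref{split}), and using (i) and (ii), gives
\begin{equation}
(1-\eta)\D(\pi,p_\theta)+\eta F(\theta)\le\D(\pi,p_{\theta^0})+\eta F(\theta^0)+4\eta\le(n+5)\eta .
\label{compare}
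\end{equation}
Both terms on the left are nonnegative. Hence $F(\theta)\le n+5$, and (\ref{free}) gives $|\theta_{ij}|\le n+6<2n$. The minimizer is interior, and the corresponding model $J$ has $C(J)=C$.

\emph{The couplings.} Inequality (\ref{compare}) also gives $\D(\pi,p_\theta)\le3n^{-7}$. Let $\Delta$ be the row of $\theta-\theta^0$ belonging to a light spin. By (i) and (ii) we may apply (\ref{kl}). Since $|\Delta^Ts|\le|\Delta|_1$ and $|\Delta|^2\ge|\Delta|_1^2/n$, property (iii) yields
\[
3n^{-7}\ge\frac{c_0\,\Delta^TG\Delta}{\max\{1,|\Delta|_1^2\}}\ge\frac{c_0c_1}{n^2}\min\{1,|\Delta|_1^2\}.
\]
So $|\Delta|_1\le n^{-2}$ for large $n$.

The entries of $J$ are $\gamma_0/L+2\kappa_k/(m^2L^{3/2})$ within block $k$, $\theta_{kl}/(mL)^2$ between blocks, $\theta_{jk}/(mL)$ between a light spin and a block, and $\theta_{ij}$ between light spins. The absolute couplings of a block spin thus sum to $\gamma_0+o(1)<\gamma$. Those of a light spin sum to at most $1/2+n^{-2}/m<1$.

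Finally, consider $\|J\mp\delta M\|^2$, with the sign given by (i). Each of the $O(q^5)$ blocks contributes $O(1)$, and all other entries together contribute $o(1)$. On the other hand, $\|\delta M\|^2=\delta^2q^6$. Hence $\|J\|\ge1$ and $\|J\mp\delta M\|=O(q^{-1/2})\|J\|$. As $N\le3q^{686}$, this is (\ref{main}) for a suitable $c>0$.
\end{proof}

The proof also shows that the couplings on the matching are $\pm\delta+o(1)$ and all others are $o(1)$. A small change hides the positions of these strong bonds instead of their signs. Keep $\varepsilon=1$ in (\ref{pair}) and (\ref{code}) for both values of $b$, and relabel $\sigma_4,\sigma_5,\sigma_6$ and $u'$ by the shift $\mathbf i\mapsto\mathbf i+(b,0,\dots,0)$. The circuit still has $O(q^5)$ gates, and the replacement rule, hence $C$, is still independent of $b$. The two matchings are now disjoint. For every $\gamma>1$ it is therefore NP-hard to name even one strong bond of these models from their correlation matrix.

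Several ingredients of the construction come from earlier work. Splitting wires into shares, so that a few probes reveal nothing, is the technique of private circuits \cite{ISW}, and (\ref{check}) are Tseitin's parity constraints on a graph. Broadbent and Grilo \cite{BG} used locally simulatable computations to prove the hardness of a consistency problem for quantum marginals. Generating many-spin interactions with hidden spins follows Younes \cite{Younes}. The use of an ordered subsystem as one effective spin is familiar from the hardness of sampling \cite{Sly,GKK}, and has recently been applied to learning to sample \cite{RV}. What is added here is the cancellation (\ref{zero}), its simultaneous realization (\ref{code}) on many more bonds than there are blocks, and the field (\ref{bias}) that selects the satisfying assignments without appearing in the correlations.

The hard models combine a dense, weak background with finely tuned bonds. In the remainder of this note we show that a finite overlap is available once both features are absent. No assumption is made about loops or about the phase, so the result covers, for instance, short-range spin glasses with uniformly distributed couplings in any dimension. We use Bethe reconstruction to select the pairs and the correlations to weight them:
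\begin{equation}
\tilde J_{ij}=C_{ij}\,\one\big[\,|J^B_{ij}|>t\,\big].
\label{thr}
\end{equation}

\begin{theorem}\label{sparse}
Fix $z,\beta,\lambda>0$ and $\eta\in(0,1)$. There are $t,Q_0>0$, depending only on these numbers, with the following property. Take any graph of maximum degree at most $z$ with at least one bond. Let its couplings be independent, with values in $[-\beta,\beta]$ and densities at most $\lambda$, and let the fields vanish. Then, with probability at least $1-\eta$, the estimate (\ref{thr}) formed from the exact correlations selects at least a fraction $1-\eta$ of the bonds and has overlap $Q\ge Q_0$.
\end{theorem}

\begin{proof}
Fix a bond $(ij)$ and all other couplings, and consider $f(x)=(C^{-1})_{ij}$ as a function of $x=J_{ij}$. We first show that the Lebesgue measure of $\{x\in[-\beta,\beta]:|f(x)|\le t\}$ tends to zero with $t$, uniformly over graphs, bonds and the other couplings.

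We have $C(x)=(e^xA_++e^{-x}A_-)/Z(x)$, where the real matrices $A_\pm$ collect the configurations with $s_is_j=\pm1$. For complex $x$, the Hermitian part of the numerator is $\cos(\operatorname{Im}x)$ times the numerator at $\operatorname{Re}x$, and $|Z(x)|\le Z(\operatorname{Re}x)$. So $f$ is analytic in the strip $|\operatorname{Im}x|<\pi/2$, where
\[
|f(x)|\le\|C(\operatorname{Re}x)^{-1}\|_{\rm op}/\cos(\operatorname{Im}x).
\]
By (\ref{inv}), the functions $f$ form a normal family.

Zero is not a limit of this family. To see this, take real $x\ge0$ and $v_\pm=e_i\pm e_j$. The Cauchy--Schwarz inequality gives
\[
v_-^TC^{-1}v_-\ge1/p_J(s_i\ne s_j)\ge e^{2x-2z\beta}.
\]
Let $h$ be the total field exerted on $i$ and $j$ by the other spins, and put $\xi=\one[s_i=s_j](s_i-\tanh h)$. Then $\langle\xi s\rangle=\langle\xi^2\rangle v_+$, and so $v_+^TC^{-1}v_+\le1/\langle\xi^2\rangle$. Here $\langle\xi^2\rangle\ge p_J(s_i=s_j)\cosh^{-2}(2z\beta)$ is bounded below uniformly in $x\ge0$. Since $4f=v_+^TC^{-1}v_+-v_-^TC^{-1}v_-$, there is a point $x_0=x_0(z,\beta)$ at which all the functions satisfy $f(x_0)\le-1$. A nonzero analytic function has finitely many zeros in $[-\beta,\beta]$, and the uniform statement follows by compactness. As the densities are bounded, the probability that (\ref{thr}) misses a given bond tends to zero uniformly as $t\to0$.

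Let $E$ be the number of bonds and $a=\eta/(8\lambda)$. By Markov's inequality, with probability at least $1-\eta/2$ at least half of the bonds have $|J_{ij}|>a$. These contain a matching of size at least $E/(4z)$. The convexity of $F$ and (\ref{free}) then give
\[
J\cdot C\ge F(J)\ge c_2E,\qquad c_2=\frac{\ln\cosh a}{4z}.
\]
Choose $t$ so small that, with probability at least $1-\eta/2$, the fraction of missed bonds is at most $\min\{\eta,c_2/(2\beta)\}$. On both events, $\tilde J\cdot J\ge c_2E/2$.

Let $K_0$ be the bound (\ref{inv}) at width $z\beta$. Since $|J^B_{ij}|\le|(C^{-1})_{ij}|$, at most $K_0^2/t^2$ pairs are selected at any spin, and none at an isolated spin. Hence $\|\tilde J\|^2\le EK_0^2/t^2$. With $\|J\|^2\le\beta^2E$ we obtain $Q\ge c_2t/(2\beta K_0)$.
\end{proof}

In conclusion, for zero-field models and in the worst case, reconstruction from pair correlations passes directly from arbitrary accuracy to no finite overlap as the width crosses one, provided $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On models close to a forest, Bethe reconstruction is accurate at every fixed width below this threshold, and no polynomial-time refinement based on the same input extends the guarantee above it. The loss is caused by the reduction of the data to correlations, since the same models can be learnt efficiently from samples.

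Theorem \ref{hard} concerns the Euclidean deviation and models of unbounded degree, in which the strong bonds touch a vanishing fraction of the spins. Taking disjoint copies raises their number to $N^{0.99}$ at the cost of a smaller $c$, but does not make it proportional to $N$. We do not know whether a finite overlap can always be found at bounded degree when the couplings are chosen adversarially, which is the case left between Theorems \ref{hard} and \ref{sparse}. Another question is whether Theorem \ref{hard} persists when all correlations up to a fixed higher order are supplied.

\end{document}
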